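# Theta Layers: Doubly Exponential Accuracy for PowerMLP and KAN

Claude

*Autonomous unpublished manuscript*

## Abstract

KAN and PowerMLP are valued for fitting formulas and special functions with few parameters. We ask how few can suffice for uniform error $\epsilon$. With $\ell\approx\log\log(1/\epsilon)$, the arithmetic–geometric mean gives size $O(\ell^2)$ for the logarithm and $O(\ell^3)$ for the sine. We prove that constant width and $O(\ell)$ parameters suffice for every formula built from exponentials, logarithms, powers, trigonometric functions, Jacobi elliptic functions of fixed modulus, and integrals of algebraic functions. Logarithms, powers and these integrals need no SiLU basis function, and among networks without it the order $\ell$ is optimal. The construction is an explicit iteration that only squares and subtracts. In particular, with precomputed constants, $n$ digits of the logarithm, or of any abelian integral, take $O(\log n)$ arithmetic operations, as a square root does.

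## 1 Introduction

A basic question about a network architecture is how much accuracy each parameter buys. The Kolmogorov–Arnold Network (KAN) of Liu et al. (2024) was designed for scientific tasks and tested on physics formulas and special functions. Qiu et al. (2024) replaced its splines by powers of ReLU, keeping its SiLU basis function. The resulting PowerMLP fitted most of their special functions better than KAN at equal size. However, the approximation bounds in both papers are polynomial in $1/\epsilon$, and they treat these targets like arbitrary smooth functions.

Much more is possible, because powers of ReLU multiply exactly and so can run arithmetic algorithms. Put
$$\ell=\max\{3,\lceil\log_2\ln(1/\epsilon)\rceil\}.$$
The arithmetic–geometric mean (AGM) computes a logarithm in $O(\ell)$ steps (Brent 1976). Each step contains a square root, which itself costs $O(\ell)$ operations. Inverting the logarithm costs another factor $\ell$. The only known lower bound has order $\ell$, and this gap was left open in the survey of Borwein and Borwein (1988).

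We observe that all the square roots can be moved into the weights. Consider the map
$$(v,w)\mapsto(v^2-\kappa w^2,\ w^2-\kappa v^2),$$
which we call a **theta layer**. With suitable constants $\kappa$, a stack of $2\ell+1$ such layers turns a quadratic polynomial in $x$ into a Gaussian in $\log x$, up to a power of $x$. A quotient of two shifted Gaussians is $x^s$, for any chosen complex $s$. A higher-dimensional version handles every integral of an algebraic function. Finally, the basis function supplies $e^t$, and the power $s=\mathrm i$ converts it into $\cos t$ and $\sin t$. Table 1 summarizes the results.

| Target | AGM and Newton | No basis function | With basis function |
|---|---|---|---|
| $\log$, $\arctan$ | $O(\ell^2)$ | $\Theta(\ell)$ | $O(\ell)$ |
| $x^s$, $s$ irrational | $O(\ell^3)$ | $\Theta(\ell)$ | $O(\ell)$ |
| Non-polynomial integrals of algebraic functions | $O(\ell^2)$ in the elliptic case | $\Theta(\ell)$ | $O(\ell)$ |
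| $\exp,\sin,\cos,\mathrm{sn},\mathrm{cn},\mathrm{dn}$ | $O(\ell^3)$ | $O(\ell^2/\log\ell)$ | $O(\ell)$ |

*Table 1: The second column gives the classical operation counts. The last two give the numbers of nonzero parameters proved here, for both PowerMLP and KAN.*

## 2 Related Work

**Power activations and KAN.** Li, Tang, and Yu (2020) represent polynomials exactly with powers of ReLU. Opschoor and Schwab (2024) obtain sizes polynomial in $\log(1/\epsilon)$ for Gevrey functions with point singularities. Wang et al. (2024) and Qiu et al. (2024) convert such networks into KANs. Ni et al. (2026) prove lower bounds for KANs on Sobolev balls, which do not constrain individual formulas.

**Doubly exponential convergence.** Newton's method handles algebraic functions (Kung and Traub 1978). Composite rational functions approximate the sign function (Nakatsukasa and Freund 2016) and $p$-th roots (Gawlik and Nakatsukasa 2021) doubly exponentially. The closest network result is that of Tang and Townsend (2026), who implement the AGM with rational activations. Their logarithm network has size $\Theta(\ell^2)$.

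**Theta functions.** The identities we use are classical (Mumford 1983), as is the fact that a theta quotient tends to a power as the nome tends to $1$. Several algorithmic ingredients also have predecessors.

- Brent's (1976) arctangent algorithm passes between two degenerate elliptic moduli, using square roots that depend on the input.
- Bulirsch (1965) reduces elliptic integrals to elementary functions by Landen transformations.
- Labrande (2018) and Elkies and Kieffer (2025) evaluate theta functions through duplication formulas.
- The series in Lemma 4 is of the kind used by Tate and by Bost and Mestre for canonical heights (see Müller and Stoll 2016).

Under a theta layer, the ratio $(v+w)/(v-w)$ follows the known scaled Newton iteration for the sign function. Our construction reads the logarithm from the common scale of $v$ and $w$, which that ratio discards.

## 3 Preliminaries

### 3.1 PowerMLP and KAN

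Fix an integer $k\ge2$, and let $\sigma_k(t)=\max(0,t)^k$ and $b(t)=t/(1+e^{-t})$. A **PowerMLP** is a composition of layers
$$\mathbf x\mapsto\alpha\,b(\mathbf x)+\sigma_k(\omega\mathbf x+\gamma),$$
followed by an affine map. Here $\alpha,\omega$ are matrices, and $b,\sigma_k$ act on each coordinate. In a **KAN**, each node sums its incoming edges. Each edge applies a multiple of $b$ plus a linear combination of degree-$k$ B-splines with distinct knots.

A network is **plain** if all its coefficients of $b$ vanish. Its **size** is its number of nonzero parameters. Parameters are real numbers and arithmetic is exact. Implied constants may depend on $k$, the target and its domain, but never on $\epsilon$.

We use two results of Qiu et al. (2024, Lemma 1 and Theorem 6).

- A degree-$k$ B-spline with distinct knots is a linear combination of $k+2$ shifts of $\sigma_k$.
- On a bounded box, a PowerMLP equals a KAN with at most twice its depth and width, and with two grid intervals per edge. The coefficients of $b$ in that KAN are the entries of the matrices $\alpha$.

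### 3.2 Arithmetic Programs

A **program** has finitely many registers, some of which initially hold the inputs. Each step overwrites a register with the sum, difference, product or quotient of two operands. An operand is a register or a complex constant. A program *on a domain $D$* may divide only by functions with no zero in $D$.

**Definition 1 (Fast germ).** A holomorphic germ $f$ at $x_0\in\mathbb C^d$ is *fast* if there are a neighborhood $D$ of $x_0$ and a constant $C$ with the following property. For each $\ell\ge3$, some program on $D$ with at most $C$ registers and $C\ell$ steps approximates $f$ within $\exp(-2^\ell)$ on $D$.

Since $\ell$ can be shifted by a constant, it suffices to achieve error $C\exp(-c2^\ell)$ for all large $\ell$, with $c>0$ fixed.

## 4 Theta Layers

Section 4.1 treats powers and logarithms, and Section 4.2 treats integrals of algebraic functions. Section 4.3 builds the networks, and Section 4.4 gives the lower bound. All proofs are in Appendix A.

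### 4.1 Squaring Can Compute Logarithms

For $h>0$ and $x\ne0$, define
$$\Theta_h(x)=\sum_{m\in\mathbb Z}e^{-hm^2}x^m,\qquad V_h(x)=\big(\Theta_h(x),\Theta_h(-x)\big).$$
For large $h$, only three terms matter. For small $h$, a single term dominates the Poisson summation formula
$$\Theta_h(e^u)=\sqrt{\pi/h}\,\sum_{m\in\mathbb Z}\exp\frac{(u+2\pi\mathrm im)^2}{4h}.\tag{1}$$
Theta layers connect the two regimes by halving $h$.

**Definition 2 (Theta layer).** Let $\kappa(h)=\Theta_h(-1)/\Theta_h(1)$, and put
$$S_h(v,w)=\big(v^2-\kappa(h)w^2,\ w^2-\kappa(h)v^2\big).$$

**Lemma 1 (Halving).** We have $S_h(V_{2h}(x))=c(h)V_h(x)$ for a constant $c(h)>0$.

Moreover, let $H=2^Jh$ and $R^{-1}\le|x|\le R$. Suppose that $Re^{-H}\le1/8$ and $\eta:=6^{J+1}R^2e^{-3H}\le1$. Apply $S_{H/2},S_{H/4},\dots,S_h$ in turn to
$$\big(1+e^{-H}(x+x^{-1}),\ 1-e^{-H}(x+x^{-1})\big).$$
The result $W$ satisfies $\|W/c-V_h(x)\|_\infty\le\eta\|V_h(x)\|_\infty$, where $c>0$ depends only on $h$ and $J$.

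Now let $\ell\ge3$, $n=2^\ell$, $J=2\ell+1$ and $\kappa_j=\kappa(2n/2^j)$. For $\rho\ne0$, define the polynomial $P_\rho(x)=v_J$ by
$$\begin{aligned}
v_0&=x+e^{-2n}(\rho x^2+\rho^{-1}),& v_j&=v_{j-1}^2-\kappa_jw_{j-1}^2,\\
w_0&=x-e^{-2n}(\rho x^2+\rho^{-1}),& w_j&=w_{j-1}^2-\kappa_jv_{j-1}^2.
\end{aligned}\tag{2}$$

**Theorem 2 (Powers and logarithms).** Let $s\in\mathbb C$ with $|s|\le1$. Put $\rho=e^{s/n}$ and $R_s=P_\rho/P_{1/\rho}$. If $\operatorname{Re}x\ge0$ and $e^{-n}\le|x|\le e^n$, then $P_{1/\rho}(x)\ne0$ and
$$|R_s(x)-x^s|\le13e^{-2n}|x^s|.$$
For $s=e^{-n}$ we also have
$$\left|\frac{R_s(x)-1}{s}-\log x\right|\le2n^2e^{-n}.$$
Both approximations take $24\ell+O(1)$ operations, including a single division by a nonconstant quantity.

After rescaling $x$, and writing $x^s=(x^{s/M})^M$ for large $|s|$, we see that every branch of $\log x$ and $x^s$ is fast at every $x_0\ne0$. Lemma 1 with $J=\ell+O(1)$ shows the same for $\Theta_h$, for each fixed $h>0$.

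### 4.2 Squaring Can Integrate Algebraic Functions

**Lemma 3 (Closure).**

1. Sums, products and compositions of fast germs are fast. So are quotients whose denominator is nonzero at the base point.
2. Partial derivatives of fast germs are fast.
3. In one variable, a holomorphic germ that solves a nonzero polynomial equation with fast coefficients is fast.
4. In one variable, the programs for a fast germ can be chosen without division.

Let $\tau$ be a symmetric complex $g\times g$ matrix with positive definite imaginary part. The Riemann theta function is
$$\theta(\zeta,\tau)=\sum_{m\in\mathbb Z^g}\exp\big(\pi\mathrm i(m^\top\tau m+2m^\top\zeta)\big).$$
An *abelian function* is a meromorphic function on $\mathbb C^g$ with periods $\mathbb Z^g+\tau\mathbb Z^g$. The next lemma recovers a theta function from ratios of theta functions.

**Lemma 4 (Recovering the scale).** There are a positive integer $N$, a tuple $u$ of abelian functions holomorphic near $0$, and a function $F$ that is fast at every point near $u(0)$, such that
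$$\log\theta(N\zeta,N\tau)=F(u(\zeta))\qquad\text{for }\zeta\text{ near }0.$$

Along a curve mapped into its Jacobian, abelian functions become algebraic functions. The integrals on the curve can be written with logarithms of theta functions and their derivatives. This leads to the following theorem.

**Theorem 5 (Abelian integrals are fast).** If $f$ is holomorphic at $x_0\in\mathbb C$ and $f'$ is algebraic over $\mathbb C(x)$, then $f$ is fast at $x_0$.

### 4.3 PowerMLP and KAN Can Fit Formulas in Size $O(\ell)$

**Definition 3 (Formula).** A *primitive of the first type* is either a real function on an open interval whose germs are all fast, or $|t|^s$ on $\mathbb R$ with $s>0$. A *primitive of the second type* is a function $\phi(e^t)$ with $\phi$ of the first type.

A *formula* on a compact box in $\mathbb R^d$ is built from coordinates and real constants by finitely many additions, multiplications and primitives. The range of each argument must lie in the interval of the primitive applied to it.

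The first type includes $1/t$, $t^s$, $\log$, $\arctan$, $\arcsin$, and all real analytic branches of algebraic functions and their integrals. With $y=e^t$, the second type includes the following.

- The exponential, and $\cos t$ and $\sin t$, which are linear combinations of $y^{\pm\mathrm i}$.
- The functions $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ of fixed modulus in $(0,1)$. Jacobi's formulas express them rationally in a complex power $y'$ of $y$ and in values $\Theta_h(cy'^2)$, with denominators that do not vanish for real $t$.
- Legendre's incomplete elliptic integrals of fixed modulus, wherever they are analytic. Locally they are integrals of algebraic functions of $y^{\mathrm i}$.

**Theorem 6 (Doubly exponential accuracy).** Every formula can be approximated uniformly within $\epsilon$ by a PowerMLP, and by a KAN, of width $O(1)$, depth $O(\ell)$ and size $O(\ell)$. Only $O(1)$ coefficients of $b$ are nonzero. If all primitives are of the first type, the networks can be chosen plain.

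The basis function enters only through $e^t$. It can be removed at a modest cost.

**Theorem 7 (Removing the basis function).** Every formula can be approximated uniformly within $\epsilon$ by a plain PowerMLP, and by a plain KAN, of width $O(1)$ and size $O(\ell^2/\log\ell)$.

### 4.4 Optimality: Comparison of Network Sizes

**Theorem 8 (Lower bound).** Let $f$ be real analytic on a compact interval and not a polynomial. Suppose that $f$ satisfies a nonzero homogeneous linear differential equation with polynomial coefficients. Then every plain PowerMLP or KAN within $\epsilon$ of $f$ has size $\Omega(\ell)$ as $\epsilon\to0$, whatever its depth, width and weights. Every ReLU network within $\epsilon$ of $f$ has size $\Omega(2^\ell)$.

The ReLU bound is the familiar piece-counting argument (compare Yarotsky 2017). Powers, algebraic functions and integrals of algebraic functions all satisfy equations of the required kind, so the bounds match.

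**Corollary 9.** Let $f$ be a real power or an integral of an algebraic function, analytic on a compact interval and not a polynomial. The least size of a plain PowerMLP or KAN within $\epsilon$ of $f$ is $\Theta(\log\log(1/\epsilon))$.

## 5 Examples

The statements in this section follow from the theorems. No networks were trained.

**Explicit accuracy.** Table 2 evaluates the bound of Theorem 2. Two more theta layers roughly double both the number of correct digits and the logarithmic length of the domain.

| Theta layers | Range of $x$ | Relative error for $x^s$ |
|---|---|---|
| 7 | $[e^{-8},e^8]$ | $<2\times10^{-6}$ |
| 11 | $[e^{-32},e^{32}]$ | $<3\times10^{-27}$ |
| 21 | $[e^{-1024},e^{1024}]$ | $<10^{-888}$ |

*Table 2: Guarantees for iteration (2), for all $|s|\le1$.*

**Function fitting.** Among the test functions of Qiu et al. (2024), Theorem 6 covers the spherical harmonics in both angles. It covers the Jacobi functions and incomplete elliptic integrals at each fixed modulus. It also covers point singularities such as $(x_1^2+x_2^2)^{s}$, $s>0$, on boxes containing the origin. In each case the error with $p$ parameters is at most $\exp(-e^{cp})$ for some $c>0$ and all large $p$.

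## 6 Conclusion

PowerMLP and KAN approximate elementary formulas, and formulas involving abelian integrals, with an error that is doubly exponentially small in their size. Theta layers make logarithms, arbitrary powers and abelian integrals as cheap as square roots, up to constants. For these targets the rate is optimal among plain networks.

**Limitations and Future Work.** The lower bound does not cover networks that use the basis function. For plain networks, the cost of $e^t$ remains between $\ell$ and $\ell^2/\log\ell$. Bessel functions and elliptic functions of variable modulus are not covered. Finally, we count exact operations with precomputed weights, and intermediate values span a very large range. We claim no improvement in bit complexity, and we do not claim that training finds these weights.

## Appendix A: Proofs of Section 4

### A.1 Proofs of Section 4.1

**Proof of Lemma 1.** Let $\Theta^+$ and $\Theta^-$ be the even and odd parts of $\Theta_h$, and put $\lambda_\pm=\Theta^\pm(1)>0$. Formula (1) at $u=\pi\mathrm i$ gives $\Theta_h(-1)>0$. Hence
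$$\kappa=\kappa(h)=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\in(0,1).$$
We have $2(m^2+m'^2)=(m+m')^2+(m-m')^2$, and $(m+m',m-m')$ runs once through the integer pairs of equal parity. Therefore
$$\Theta_{2h}(\pm x)^2=\lambda_+\Theta^+(x)\pm\lambda_-\Theta^-(x).$$
The first assertion follows with $c(h)=(1-\kappa)\lambda_+=(1+\kappa)\lambda_-$.

For the second assertion, we track relative errors in the maximum norm. Put $q=e^{-H}$. The initial vector differs from $V_H(x)$ by at most
$$2\sum_{m\ge2}(q^2R)^m\le3q^4R^2.$$
Its coordinates average to $1$, so $\|V_H(x)\|_\infty\ge1/2$. The initial relative error is thus at most $6R^2e^{-4H}$.

Squaring both coordinates turns a relative error $\delta\le1$ into one of at most $3\delta$. The linear part of $S_h$ has condition number
$$\frac{1+\kappa}{1-\kappa}=\frac{\lambda_+}{\lambda_-}\le1+\frac{e^h}{2}\le2e^h,$$
because $\lambda_+\le1+\lambda_-$ and $\lambda_-\ge2e^{-h}$. So a layer $S_{h'}$ multiplies the relative error by at most $6e^{h'}$. The product of these factors over $h'=H/2,\dots,h$ is at most $6^Je^H$. By induction, every intermediate error and the final error are at most $\eta\le1$. ∎

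**Proof of Theorem 2.** Apply Lemma 1 at the point $\rho x$, with $H=2n$, $h=1/n$ and $R=e^{n+1/n}$. For $\ell\ge3$ we have $Re^{-H}\le1/8$ and
$$\eta=36^{\ell+1}e^{2/n}e^{-4n}\le e^{-2n}.$$
The vector $(v_0,w_0)$ is $x$ times the initial vector of the lemma. Hence $(v_J,w_J)=x^{2^J}W$.

Put $u=\log x+s/n$, so that $|\operatorname{Im}u|\le\pi/2+1/n$. By (1),
$$V_{1/n}(e^u)=\sqrt{\pi n}\,e^{nu^2/4}\Big(\sum_{m\text{ even}}T_m,\ \sum_{m\text{ odd}}T_m\Big),\qquad T_m=e^{n(2\pi\mathrm imu-\pi^2m^2)/4}.$$
Here $T_0=1$ and
$$|T_m|\le\exp\Big(-\frac{\pi^2n}{4}|m|(|m|-1)+\frac\pi2|m|\Big).$$
For $|m|\ge2$ this is at most $e^{-2n|m|}$, so those terms total at most $3e^{-4n}$. Both $|T_1|$ and $|T_{-1}|$ are at most $e^{\pi/2}<4.82$, and one of them is at most $e^{-\pi^2n/4}$.

The even sum is therefore within $3e^{-4n}$ of $1$, and the odd sum has modulus at most $5$. It follows that
$$P_\rho(x)=c'x^{2^J}\exp\Big(\frac n4\big(\log x+\tfrac sn\big)^2\Big)(1+\xi),\qquad|\xi|\le6e^{-2n},\tag{3}$$
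where $c'>0$ depends only on $n$.

Divide (3) by the same formula for $-s$. The exponents differ by $s\log x$, and the relative error is at most $12e^{-2n}/(1-6e^{-2n})\le13e^{-2n}$.

For $s=e^{-n}$, use $|\log x|\le n+2$ and $|e^y-1-y|\le|y|^2$ for $|y|\le1$. The error in the logarithm is at most $((n+2)^2+14)e^{-n}\le2n^2e^{-n}$.

Finally, there are two chains of $J$ layers, and each layer takes six operations. ∎

### A.2 Proofs of Section 4.2

**Proof of Lemma 3.**

*(1)* Let $\tilde F$ and $\tilde u$ be programs approximating $F$ and $u$. On a small fixed neighborhood, and for large $\ell$, the values of $\tilde u$ lie in the domain of $\tilde F$. Then
$$|\tilde F(\tilde u)-F(u)|\le\|\tilde F-F\|_\infty+\operatorname{Lip}(F)\,|\tilde u-u|.$$
This proves the claim for compositions. The arithmetic operations are special cases.

*(2)* Carry the derivative of each register alongside it, using the product and quotient rules. The numbers of steps and registers grow by a constant factor. Cauchy's estimate bounds the error on a smaller neighborhood.

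*(3)* Take $x_0=0$ and write $\hat f=(f-f(0))/x$. This operation is linear and satisfies
$$\widehat{f_1f_2}=\hat f_1f_2+f_1(0)\hat f_2,\qquad\widehat{f_1/f_2}=\frac{\hat f_1-(f_1/f_2)(0)\,\hat f_2}{f_2}.$$
It can therefore be carried through a program as in (2), and the maximum principle bounds the error. Consequently, a fast germ divided by a power of $x$ is fast whenever the quotient is holomorphic.

Let $A(Y)$ be a nonzero polynomial of least degree with fast coefficients and $A(f)=0$. Then $A'(f)$ is a nonzero germ, vanishing to some order $m\ge0$. Write $f=T+x^{m+1}y$, where $T$ is the Taylor polynomial of degree $m$. The germ $A'(T)$ also has order $m$, and
$$A(T+x^{m+1}Y)=A(T)+x^{m+1}A'(T)Y+x^{2m+2}Y^2(\cdots).$$
Substituting $Y=y$ shows that $x^{2m+1}$ divides $A(T)$. Dividing by $x^{2m+1}$ gives a polynomial with fast coefficients, of which $y(0)$ is a simple root at $x=0$.

A simple root is a fast germ of the coefficients. Indeed, Newton's method started at $y(0)$ converges quadratically, uniformly for nearby coefficients. By (1), both $y$ and $f$ are fast.

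*(4)* Rescale so that the programs are defined on the unit disc. Given a program with $S$ steps, store each register as a numerator and a denominator. This computes, without division, polynomials $P,Q$ of degree at most $M=2^S$ whose quotient is the output. The polynomial $Q$ has no zero in the disc. Normalize so that $Q(0)=1$.

Factoring $Q$ shows that $2/3\le|Q^{-1/M}|\le2$ for $|x|\le1/2$. Let $T$ be the Taylor polynomial of $Q^{-1/M}$ of degree $S+4$. On $|x|\le1/4$, its relative error is at most $3/(16M)$. Thus $y=1-QT^M$ satisfies $|y|\le e^{3/16}-1<1/4$, and
$$PT^M\prod_{j<\ell}\big(1+y^{2^j}\big)=\frac PQ\big(1-y^{2^\ell}\big).$$
Horner's rule and repeated squaring compute the left side in $O(S+\ell)$ steps, with a bounded number of registers and no division. ∎

**Proof of Lemma 4.**

*Step 1: Theta layers in dimension $g$.* Let $\mathcal E=(\tfrac12\mathbb Z/\mathbb Z)^g$. For even $M$ and $\nu\in\mathcal E$, put
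$$\vartheta_{M,\nu}(\zeta)=\sum_{m\in\mathbb Z^g+\nu}\exp\big(\pi\mathrm iM(m^\top\tau m+2m^\top\zeta)\big).$$
These functions are $\mathbb Z^g$-periodic. For $l\in\mathbb Z^g$, the shift $\zeta\mapsto\zeta+\tau l$ multiplies each of them by
$$\exp\big(-\pi\mathrm iM(l^\top\tau l+2l^\top\zeta)\big).\tag{4}$$
So for fixed $M$ their ratios are abelian functions. Also $\vartheta_{M,0}(\zeta)=\theta(M\zeta,M\tau)$.

Changing the summation variables to $(m\pm m')/2$ gives
$$\vartheta_{M,\nu}(\zeta)^2=\sum_{\nu'\in\mathcal E}\vartheta_{2M,\nu'}(0)\,\vartheta_{2M,\nu+\nu'}(\zeta).\tag{5}$$
On a fixed neighborhood of $0$, we have $\operatorname{Im}(m^\top\tau m+2m^\top\zeta)\ge c|m|^2$ for all $m\in\frac12\mathbb Z^g$. Hence $\vartheta_{M,\nu}=\delta_{\nu,0}+O(e^{-c'M})$ there.

For a large even $N$, we can therefore invert (5) at every $M=2^jN$, $j\ge0$. This gives
$$\vartheta_{2^{j+1}N}=K_j\,\vartheta_{2^jN}^{\,2},\qquad\|K_j-I\|_\infty\le\eta_j:=\tfrac1{10}e^{-2^j}.$$
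Here the $K_j$ are constant matrices, and vectors indexed by $\mathcal E$ are squared coordinatewise. We also take $N$ so large that $|\vartheta_{2^jN,\nu}-\delta_{\nu,0}|\le1/10$ on that neighborhood for all $j$.

*Step 2: The function $F$.* Let $D$ be the polydisc of vectors $y\in\mathbb C^{\mathcal E}$ with $y_0=1$ and $|y_\nu|<1/2$ for $\nu\ne0$. Starting from $y^{(0)}=y$, define $r_j$ and $y^{(j+1)}$ by
$$K_j\big(y^{(j)}\big)^2=r_j\,y^{(j+1)},\qquad y^{(j+1)}_0=1.$$
Then $|r_j-1|\le\eta_j$, and $y^{(j+1)}\in D$ because $(1/4+1/10)/(9/10)<1/2$. So
$$F(y)=-\sum_{j\ge0}2^{-j-1}\log r_j$$
is holomorphic on $D$.

Take $u=\vartheta_N/\vartheta_{N,0}$. At $y=u(\zeta)$ we have $r_j=\vartheta_{2^{j+1}N,0}/\vartheta_{2^jN,0}^2$. The series telescopes to $\log\vartheta_{N,0}(\zeta)$, as required.

*Step 3: $F$ is fast.* The partial sum $F_\ell$ over $j<\ell$ is within $2\eta_\ell$ of $F$. We compute it with only two logarithms.

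Let $T_j$ be the Taylor polynomial of $r^{-2^{-j-1}}$ at $r=1$, of degree $\lceil2\ell/2^j\rceil$, evaluated at $r_j$. The Taylor coefficients have modulus at most $1$. Hence
$$T_j=r_j^{-2^{-j-1}}e^{\gamma_j},\qquad|\gamma_j|\le3\eta_je^{-2\ell}.$$
The degrees for $j<\ell$ total at most $5\ell$. So one pass through the iteration computes, in $O(\ell)$ steps,
$$T=\prod_{j<\ell}T_j=e^{F_\ell+\gamma},\qquad|\gamma|\le e^{-2\ell}.$$

In a second pass, start with $W=T$ and replace $W$ by $W^2r_j$ for $j=0,\dots,\ell-1$. The result is $W=e^{2^\ell\gamma}$. Both $|F_\ell+\gamma|$ and $|2^\ell\gamma|$ are below $1/10$, so with principal logarithms
$$F_\ell=\log T-2^{-\ell}\log W.$$
Theorem 2 approximates these two logarithms in $O(\ell)$ steps. Both passes use a bounded number of registers. ∎

**Proof of Theorem 5.** Take $x_0=0$. Let $\mathcal M$ be the field of quotients of fast germs at $0$. By Lemma 3(3), its holomorphic elements are fast, and it contains every meromorphic germ algebraic over $\mathbb C(x)$. Consider the vector space
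$$\mathcal V=\{dG+c\,dx/x:\ G\in\mathcal M,\ c\in\mathbb C\}.$$
Every nonzero $A\in\mathcal M$ is a power of $x$ times a nonvanishing fast germ. By Theorem 2, $dA/A\in\mathcal V$.

Let $X$ be the compact Riemann surface with function field $\mathbb C(x,f')$. The germ $f'$ determines a point $P_0\in X$ at which $x$ is a local coordinate. We show that the germ at $P_0$ of every meromorphic differential on $X$ lies in $\mathcal V$. This suffices. If $f'dx=dG+c\,dx/x$, then $c=0$ and $G$ is holomorphic, so $f$ is fast.

In genus $0$ the claim follows from partial fractions. In genus $g\ge1$, let $\tau$ be a period matrix, and let $z(P)\in\mathbb C^g$ be the normalized Abel map with $z(P_0)=0$. The differentials $dz_1,\dots,dz_g$ span the holomorphic differentials. We use two classical facts (Mumford 1983, Ch. II; Farkas and Kra 1992, Ch. VI).

- **Transformation formula.** For a constant $c\ne0$,
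$$\theta(\tau^{-1}\zeta,-\tau^{-1})=c\,e^{\pi\mathrm i\zeta^\top\tau^{-1}\zeta}\,\theta(\zeta,\tau).$$
- **Riemann's theorem.** There is $\Delta\in\mathbb C^g$ such that, for every nonspecial effective divisor $D$ of degree $g$, the multivalued function $\theta(z(P)-z(D)+\Delta,\tau)$ is not identically zero and has zero divisor $D$.

*Step 1: Translates of theta.* Call a germ at $0\in\mathbb C^g$ *admissible* if it is a fast germ composed with finitely many abelian functions holomorphic at $0$. Derivatives of abelian functions are abelian, so Lemma 3 shows that admissible germs form a ring closed under partial derivatives. An abelian function holomorphic at $0$ pulls back under $z$ to a meromorphic function on $X$. Hence $G(z(x))$ is fast for every admissible $G$.

Let $\vartheta(\zeta)=\theta(N\zeta,N\tau)$ as in Lemma 4, and fix $a\in\mathbb C^g$. For a large integer $M$, put
$$A(\zeta)=\frac{\theta(\zeta+a,\tau)^N\,\vartheta(\zeta)^{M-1}}{\vartheta(\zeta+a/M)^M}.$$
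The factors (4) cancel, so $A$ is abelian, and it is holomorphic at $0$. Thus $\theta(\zeta+a,\tau)^N=Ae^G$, where
$$G=M\log\vartheta(\zeta+a/M)-(M-1)\log\vartheta(\zeta)$$
is admissible by Lemma 4. Whenever $\theta(z+a,\tau)\not\equiv0$ near $P_0$, we conclude that
$$d\log\theta(z+a,\tau)\in\mathcal V,\qquad(\partial^\beta\log\theta)(z+a,\tau)\in\mathcal M\quad(|\beta|\ge1).\tag{6}$$

*Step 2: Holomorphic differentials.* Step 1 also applies to the pair $(\tau^{-1}z,-\tau^{-1})$, whose period lattice is $\tau^{-1}$ times the original one. By the transformation formula,
$$d\big[(z+a)^\top\tau^{-1}(z+a)\big]\in\mathcal V$$
for every $a$ with $\theta(a,\tau)\ne0$. These $a$ form a nonempty open set. Taking differences shows that each $dz_j$ lies in $\mathcal V$.

*Step 3: Poles.* Let $Z\subset X$ be a finite set with at least two points, containing the poles of the given differential. The holomorphic differentials vanishing at a given point form a space of dimension $g-1$. So for a generic effective divisor $D_0$ of degree $g-1$, disjoint from $Z$, the divisor $D_0+Q$ is nonspecial for all $Q$ in a neighborhood of $Z$. Put
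$$f_Q(P)=\theta\big(z(P)-z(Q)-z(D_0)+\Delta,\tau\big).$$

For distinct $Q,Q'\in Z$, continuation around a cycle multiplies $f_Q/f_{Q'}$ by a constant. So $d\log(f_Q/f_{Q'})$ is a meromorphic differential on $X$. By Riemann's theorem, its only poles are simple poles at $Q$ and $Q'$, with residues $1$ and $-1$. It lies in $\mathcal V$ by (6).

Differentiate this differential $m\ge1$ times with respect to a local coordinate $\xi$ of $Q$. Near $Q$, the function $f_Q(P)$ is $\xi(P)-\xi(Q)$ times a nonvanishing holomorphic function of $(P,Q)$. The result therefore has a single pole, of order $m+1$, at $Q$. It is the differential of a linear combination of the derivatives in (6), so it also lies in $\mathcal V$.

Since residues sum to zero, these differentials cancel all principal parts of the given differential. The remainder is holomorphic and is covered by Step 2. ∎

### A.3 Proofs of Section 4.3

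**Proof of Theorem 6.** We construct PowerMLPs of bounded width and depth $O(\ell)$. The size bound follows, and the conversion in Section 3.1 gives the KANs.

*Step 1: Arithmetic.* We have $t^k=\sigma_k(t)+(-1)^k\sigma_k(-t)$, and the polynomials $(t+j)^k$, $0\le j\le k$, span all polynomials of degree at most $k$. So $t$ and $t^2$ are linear combinations of $2k+2$ units, and products follow by polarization.

Store the real and imaginary parts of each register as affine functions of the current layer. A division-free program with $O(1)$ registers and $S$ steps then becomes a plain network of width $O(1)$ and depth $O(S)$.

*Step 2: Primitives with fast germs.* Cover a compact interval by finitely many discs on which Lemma 3(4) applies. Choose a uniform grid so fine that each degree-$k$ B-spline $B_j$ meeting the interval is supported in one disc. Let $A_j$ be the polynomial approximant for that disc.

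The B-splines are nonnegative and sum to $1$, so $\sum_jB_j\operatorname{Re}A_j$ has error at most $\exp(-2^\ell)$. The grid does not depend on $\ell$. This sum is therefore a plain network of bounded width and depth $O(\ell)$.

*Step 3: The primitive $|t|^s$.* After factoring out an even power of $t$, assume $0<s\le2$. Put $n=2^\ell$ and $x=t^2+e^{-n}$. Then $\big|x^{s/2}-|t|^s\big|\le e^{-ns/2}$, and for large $n$ Theorem 2 applies to $x^{s/2}$. It remains to carry out its one division.

By (3), the denominator is positive, and the ratio of its extreme values is $\exp(O(n^3))$. Rescale the numerator and denominator so that the denominator $y$ lies in $[2^{-2^m},1]$, with $m=O(\ell)$.

The spline
$$\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj\sigma_k(t-j)$$
rises from $0$ to $1$ on $[0,k]$ and is constant on either side. By affine changes it gives, for $0<\mu<1$, a monotone function $\chi_\mu$ equal to $1/\mu$ below $\mu/2$ and to $1$ above $\mu$. The map $y\mapsto y\chi_\mu(y)$ sends $[\mu^2/2,1]$ into $[\mu/2,1]$.

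For $j=m-1,\dots,0$, multiply the numerator and denominator by $\chi_\mu(y)$ with $\mu=2^{-2^j}$. The denominator then lies in $[1/4,1]$, where Step 2 approximates its reciprocal.

*Step 4: The exponential.* On a compact interval, choose $c$ with $y=c-t\ge2$. Then
$$e^t=e^c\big(y/b(y)-1\big).$$
A PowerMLP applies $b$ only to coordinates of a layer. So we approximate $y^{1/k}$ by Step 2 and feed it to one unit $\sigma_k$, which produces a coordinate close to $y$. One nonzero entry of $\alpha$ in the next layer approximates $b(y)$. Step 2 supplies the reciprocal.

*Step 5: Formulas.* We use induction on the formula. The range of each argument is compact, and each primitive is Hölder continuous on a neighborhood of that range. An inner error of $\exp(-2^{\ell+C})$, with $C$ a large constant, thus changes the outer value by at most $\frac12\exp(-2^\ell)$. The formula has a fixed number of nodes, and Step 1 carries values between layers exactly. So the total width is $O(1)$ and the total depth is $O(\ell)$. Only Step 4 uses $b$. ∎

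**Proof of Theorem 7.** It suffices to replace Step 4 above. Suppose we have computed $y=e^{t-\delta}$ with $|\delta|\le\eta\le1/10$ throughout a compact interval. A fixed polynomial provides such a start.

Use a plain logarithm network to compute $\tilde\delta$ within $\eta^\ell$ of $\delta=t-\log y$. Then replace $y$ by
$$y\sum_{j<\ell}\tilde\delta^{\,j}/j!.$$
The sum differs from $e^\delta$ by at most $2(2\eta)^\ell/\ell!+2\eta^\ell\le5\eta^\ell$. The new value of $|\delta|$ is therefore at most $10\eta^\ell\le\eta^{\ell-1}$.

After $O(\ell/\log\ell)$ rounds we reach $\eta\le\exp(-2^\ell)$. No round needs the logarithm more accurately than $\exp(-\ell2^\ell)$. So each round has bounded width and depth $O(\ell)$. ∎

### A.4 Proof of Section 4.4

**Proof of Theorem 8.**

*Step 1: Derivatives of $f$.* Write the equation as $\sum_{i,j}c_{ij}x^jf^{(i)}=0$, and let $a=\min\{i-j:c_{ij}\ne0\}$. Differentiate $m$ times, for large $m$. The lowest derivative that occurs is $f^{(m+a)}$, with coefficient
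$$\sum_{i-j=a}c_{ij}\,m(m-1)\cdots(m-j+1).$$
This is a nonzero polynomial in $m$ and does not depend on $x$. All other coefficients are polynomials in $m$ and $x$.

Hence there are constants $r,m_0,C$ such that $\mu_m(x)=\max_{0\le i<r}|f^{(m+i)}(x)|$ satisfies $\mu_m\le m^C\mu_{m+1}$ for $m\ge m_0\ge2$. Since $f$ is not a polynomial, $|f^{(m_0)}|$ is bounded below on some closed subinterval $I$. On $I$ we obtain
$$\mu_{D+1}(x)\ge e^{-C'D\log D}\qquad(D\ge m_0).\tag{7}$$

*Step 2: Pieces of the network.* A plain network of size $p$ is a feedforward combination of affine maps and $U=O(p)$ units $\sigma_k$. For a KAN this follows by expanding its B-splines.

Order the units so that each depends only on earlier ones. On each polynomial piece of the first $j$ units, the input of the next unit has degree at most $k^j$. That unit splits the piece into at most $k^j+1$ parts. So the network is a polynomial of degree at most $D=\max(k^U,m_0)$ on some subinterval of $I$ of length $\delta\ge|I|(2k)^{-U^2}$.

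*Step 3: Comparison.* Apply (7) at the left endpoint of this subinterval to choose $i\in(D,D+r]$. Analyticity gives $|f^{(i+1)}|\le e^{O(D\log D)}$ on $I$. Hence $|f^{(i)}|\ge\frac12e^{-C'D\log D}$ on an initial part of length
$$\delta'=\min\big(\delta,e^{-C''D\log D}\big).$$
The $i$-th finite difference with step $\delta'/i$ annihilates the network there. By the mean value theorem for finite differences,
$$2^i\epsilon\ge\tfrac12(\delta'/i)^i\,e^{-C'D\log D}.$$
It follows that
$$\ln(1/\epsilon)=O\big(D^2\log D+D|\log\delta|\big)=2^{O(U)},$$
so $p=\Omega(\ell)$.

For a ReLU network, $D=m_0$ is fixed and $\delta\ge|I|2^{-U}$. The same inequality gives $\ln(1/\epsilon)=O(U)$, so $p=\Omega(2^\ell)$. ∎
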